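\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\stmt}[1]{\par\vspace{3mm}\noindent{\bf #1.}\ }
\newcommand{\prf}{\par\vspace{1mm}\noindent{\bf Proof.}\ }
\newcommand{\eop}{\ \rule{5pt}{5pt}\par\vspace{2mm}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{An Iterated Logarithm Law for the Number of Peano Images\\ Needed for Local Tuning in Multidimensional GO Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Peano curve reduces a global optimization (GO) problem in $N$ variables to one variable, but it separates close points, so local tuning loses information. The usual remedy is to record every trial on several curves. We ask how many records are needed for any two close points of a grid with step $\epsilon$ to be close on some curve, up to a factor polynomial in $N$. The classical construction uses about $N+1$ records. We prove that $O(\sqrt{N\log\log(1/\epsilon)})$ suffice. We also prove that no choice of curves improves on the smaller of these two numbers by more than a factor $O(\sqrt{\log N})$. For shifted Hilbert curves and fine grids the order is exact. The general bounds also hold for the number of trees in a tree cover of the grid.
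\end{abstract}

\section{Introduction}

Suppose that a Lipschitz function $\phi$ is to be minimized over $D=[0,1]^N$, $N\ge2$. All distances in this paper are taken in the maximum norm. The information algorithms (see \cite{S92}, \cite{SS}) minimize $\phi(y(x))$, $x\in[0,1]$, instead, where $y$ is a Peano curve satisfying
\be
\|y(x)-y(x')\|\le H|x-x'|^{1/N}. \label{hold}
\ee
The parallel information algorithm with local tuning of Sergeyev \cite{S99} works with an approximation of the curve of a finite depth $m$. It gains its speed by estimating local constants from trials that are neighbours on $[0,1]$.

Inequality (\ref{hold}) cannot be reversed. A point of $D$ may have $2^N$ images on the curve, that is, parameters $x$ at which the curve visits it. It is shown in \cite{S99} that one suitable image of a global minimizer is enough for convergence. For collecting local information one image is not enough: two close trials may be far apart on $[0,1]$, and then the slope between them is never seen. Strongin \cite{S92} proposed to use a family of shifted curves. In the parallel version of this approach every processor has its own curve, and every trial is sent to all processors (see \cite{SS}). Our question is how many images of a trial really have to be kept at a given depth.

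Let $G=\{0,2^{-m},2\cdot2^{-m},\ldots,1\}^N$. A {\it scheme} consists of finitely many curves $y_i:[0,1]\to\mathbb R^N$ satisfying (\ref{hold}) and, for each $v\in G$, a list of {\it records} $(i,x)$ with $y_i(x)=v$. It has {\it size} $k$ if no list is longer than $k$. It has {\it distortion} $\Delta$ if any two points $u,v\in G$ have records $(i,x)$, $(i,x')$ on a common curve with
\be
H|x-x'|^{1/N}\le\Delta\|u-v\|. \label{dist}
\ee
Several records of a point may lie on one curve. Let $K(N,m,\Delta)$ be the least size of a scheme with distortion $\Delta$.

Condition (\ref{dist}) says exactly that no local information is lost. It implies that for any set of trials, for instance those in a small ball, the largest slope $|\phi(u)-\phi(v)|/\|u-v\|$ is at most $\Delta/H$ times the largest ratio $|\phi(u)-\phi(v)|/|x-x'|^{1/N}$ among their records on common curves. Conversely, this statement for sets of two trials is (\ref{dist}).

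The diagonal shifts of Chan \cite{Chan} give schemes of size about $N+1$ with distortion $O(N)$ for every $m$ (see \cite{LLL} for Hilbert curves and \cite{CHJ} for later developments). The closest recent results concern {\it tree covers}. A tree cover with stretch $\Delta$ is a family of weighted trees containing the given points, and possibly auxiliary vertices, such that no tree shortens a distance and each distance is increased by a factor at most $\Delta$ in some tree. Answering a question from \cite{BKT}, the papers \cite{E1}, \cite{E2} show that $\mathbb R^N$ needs exactly $N$ trees if the stretch must be independent of the point set. In \cite{E2} it is also shown that $N-1$ trees have polynomial stretch on grids. For general $n$-point metrics the best stretch of $k$ trees is $n^{\Theta(1/k^2)}$, up to lower-order factors \cite{CHTX}, \cite{PPT}. In terms of the number of scales
\[
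s=m/\log_2\Delta ,
\]
the upper bound of \cite{PPT} gives for $G$ a cover by about $\sqrt{Ns}$ trees, which saves nothing once $s>N$.

In this paper we show that the true dependence on $s$ is exponentially weaker. Throughout, $c$ and $C$ denote positive absolute constants. For $\Delta\ge CN^2$ and $s\ge50$ we prove that
\be
c\min\Bigl\{N,\sqrt{N\Bigl(1+\frac{\ln s}{\ln N}\Bigr)}\Bigr\}\le K(N,m,\Delta)\le C\min\bigl\{N,\sqrt{N\ln s}\bigr\}. \label{main}
\ee
In more detail:
\begin{description}
\item - the upper bound uses $O(N)$ shifted Hilbert curves, and the list of a trial is chosen without any knowledge of the other trials;
\item - the lower bound allows any number of arbitrary curves, and for curves of the Hilbert type on fine grids the divisor $\ln N$ can be removed;
\item - both bounds in (\ref{main}) hold also for the least number of trees in a tree cover of $G$.
\end{description}
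Thus a number of images linear in $N$ becomes necessary only when the accuracy $\epsilon=2^{-m}$ is doubly exponentially small in $N$.

Section 2 describes the scheme and proves the upper bound. Section 3 contains the lower bounds. Section 4 concludes the paper.

\section{The scheme and its distortion}

We call a curve {\it cubic} if it fills an axis-parallel cube containing $D$ and, for every $j$, maps the $2^{jN}$ equal subintervals of $[0,1]$ onto the $2^{jN}$ dyadic subcubes, one onto each. Hilbert curves are cubic (see \cite{SS}). All images of an interior point of a subcube lie in the corresponding subinterval. Since consecutive subcubes touch, a cubic curve filling a cube of side 2 satisfies (\ref{hold}) with $H=8$. For use in an algorithm, such a curve can be composed with the projection onto $D$; this affects neither (\ref{hold}) nor the records.

Fix an integer $t\ge1$ and put
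\[
\sigma=\lceil m/t\rceil+2,\qquad n=\lceil250\sqrt{N\ln\sigma}\,\rceil,\qquad r=\lceil128N/n\rceil,\qquad \Theta=20r\sigma .
\]
Assume for now that $2n\le N$. Then $n\ge125000$ and $r\le129N/n\le n/(480\ln\sigma)$, so
\be
20r\le n/16,\qquad \Theta\le e^{n/200},\qquad \sigma^2e^{-n/(16r)}\le1. \label{par}
\ee

Let $P=2nr+1$. For $0\le i<2nr$ let $y_i$ be a Hilbert curve filling $[-i/P,\,2-i/P]^N$. We arrange these curves in a table with $r$ rows and $2n$ columns, and divide the columns into a left and a right half. A {\it pattern} is a set of curves with at most one curve in each column.

\stmt{Lemma 1} There are patterns $A_1,\ldots,A_\Theta$ with the following properties:
\begin{description}
\item i. for $g\ne g'$, each half has at least $n/8$ columns used by $A_g$ and not by $A_{g'}$;
\item ii. for each set $S$ of at most $N$ curves, fewer than $20r$ patterns satisfy $|A_g\cap S|\ge n/16$.
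\end{description}

\prf Let every pattern skip every column with probability $1/2$ and otherwise take a uniformly random curve from it, all choices being independent. By Hoeffding's inequality, the first property fails with probability at most $2\Theta^2e^{-n/32}<1/2$.

For a fixed $S$, the number $|A_g\cap S|$ is a sum of independent indicators with mean at most $N/(2r)\le n/256$. By the Chernoff bound it reaches $n/16$ with probability at most $(e/16)^{n/16}\le e^{-n/10}$. By (\ref{par}), the second property therefore fails with probability at most $2^{2nr}(\Theta e^{-n/10})^{20r}\le e^{-nr/2}<1/2$. \eop

For an integer $j\ge0$ put $h_j=2^{-jt}$. The subcubes of side $h_j$ of the curve $y_i$ have their faces at the coordinates $-i/P+h_j\mathbb Z$. Since $P$ is odd, these sets are at least $h_j/P$ apart for different $i$ (this observation is from \cite{Chan}).

Let $S_j(v)$ be the set of curves having such a face coordinate within $h_j/(5P)$ of some coordinate of $v$. Define $S_j^+(v)$ in the same way with $2h_j/(5P)$. Each coordinate of $v$ contributes at most one curve to $S_j^+(v)$. Hence
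\be
|S_j^+(v)|\le N,\qquad\mbox{and}\qquad S_j(v)\subseteq S_j^+(u)\ \mbox{ if }\ \|u-v\|\le h_j/(5P). \label{bad}
\ee
We also put $S_{-1}(v)=S^+_{-1}(v)=\emptyset$. The integers $-1\le j<m/t$ are called {\it levels}; there are at most $\sigma$ of them.

The list of a point $v\in G$ is built as follows.
\begin{description}
\item {\bf Step 1.} Choose $g(v)$ such that $|A_{g(v)}\cap S_j^+(v)|<n/16$ for all levels $j$. This is possible because each level excludes fewer than $20r$ of the $20r\sigma$ patterns. Select all curves of $A_{g(v)}$, and call the columns not used by it {\it free}.

\item {\bf Step 2.} Call a pair $(g,j)$ a {\it demand} if $g\ne g(v)$ and $|A_g\cap S_j(v)|<n/16$. The demand is {\it served} when a curve of $A_g\setminus S_j(v)$ is selected. By Lemma 1, every demand can be served in more than $n/16$ free columns of each half.

\item {\bf Step 3.} Select one curve in each free column of the left half so that at most $n/16$ demands remain unserved. Such a selection exists: a uniformly random one misses a given demand with probability at most $e^{-n/(16r)}$, and $\Theta\sigma e^{-n/(16r)}\le20r\le n/16$ by (\ref{par}).

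\item {\bf Step 4.} Serve the remaining demands one by one, each in a new free column of the right half. Select arbitrary curves in the columns that are still empty. Record one image of $v$ on each of the $2n$ selected curves.
\end{description}

The idea of playing a full pattern against a transversal of all patterns goes back to grid quorum systems \cite{Mae}, and a square-root saving for tree covers was obtained in \cite{PPT}. The new feature here is that no curve has to be good for $v$ at all levels. A pattern only has to be mostly good at each level. For this reason $O(N)$ curves are enough, and the number of levels enters the size only through a logarithm.

\stmt{Theorem 1} For all $N\ge2$ and $m,t\ge1$ there is a scheme on at most $258N$ shifted Hilbert curves with distortion $6000N2^t$ and size at most
\[
\min\Bigl\{N+1,\ 2\Bigl\lceil250\sqrt{N\ln(\lceil m/t\rceil+2)}\Bigr\rceil\Bigr\}.
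\]

\prf Let $2n\le N$, and use the lists described above. There are $2nr\le258N$ curves, and $P\le259N$. Take $u\ne v$ in $G$ and put $d=\|u-v\|$. Let $j\ge0$ be the largest integer with $d\le h_j/(5P)$, and let $j=-1$ if there is none. Since $d\ge2^{-m}$, the number $j$ is a level.

We claim that $u$ and $v$ have selected a common curve outside $S_j(v)$. Put $g=g(u)$, so that $u$ has selected all of $A_g$. By (\ref{bad}) and Step 1, $|A_g\cap S_j(v)|<n/16$. If $g=g(v)$, the claim follows from $|A_g|\ge n/8$. Otherwise $(g,j)$ is a demand of $v$, and it has been served.

Let $x,x'$ be the recorded images on this curve. If $j\ge0$, then $u$ and $v$ are interior points of one of its subcubes of side $h_j$. Hence $|x-x'|\le(h_j/2)^N$, and by the maximality of $j$,
\[
H|x-x'|^{1/N}\le4h_j<20P2^td .
\]
If $j=-1$, then $H|x-x'|^{1/N}\le8<40Pd$. In both cases (\ref{dist}) holds with $\Delta=6000N2^t$.

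If $2n>N$, take an odd $P\in\{N+1,N+2\}$ and record every point on all the curves $y_0,\ldots,y_N$. By (\ref{bad}) one of them is outside $S_j(v)$, and the same estimates apply. \eop

\stmt{Corollary 1} The grid $G$ has a tree cover whose number of trees and stretch obey the bounds of Theorem 1 for size and distortion.

\prf Every point selects exactly one curve in each column (if $2n>N$, regard each curve as a column). For a column and $u\ne v$, define a distance as follows. If $u$ and $v$ select the same curve there, it is the side of the smallest half-open dyadic subcube of that curve containing both. Otherwise it is 2. This is an ultrametric, hence a tree metric, and it is at least $\|u-v\|$. In the column found in the proof of Theorem 1 it is at most $h_j$ if $j\ge0$, and at most 2 if $j=-1$. \eop

\section{Lower bounds}

We begin with cubic curves, where the source of the logarithm is easy to see. Every ball contains a smaller ball in which a fraction of order $e^{-3k^2/N}$ of the lists can no longer be used.

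\stmt{Theorem 2} If a scheme on $p$ cubic curves has size $k\le N/3$ and distortion $\Delta\ge2$, then
\[
s\le CN^2\ln(p+1)\,e^{3k^2/N}.
\]

\prf Let $A(v)$ be the set of curves on which $v$ is recorded. Put $\delta=\frac12e^{-3k^2/N}$ and $\Gamma=100N10^N\Delta$. Consider a ball in $D$ with centre $z_0$ and radius $R\ge\Gamma2^{-m}$. Let $\cal A$ be the family of the sets $A(v)$ of its grid points. We shall find in it a ball of radius $\rho=R/\Gamma$ in which at least $\delta|{\cal A}|/2$ of these sets do not occur.

Let $A,A'$ be independent and uniform in $\cal A$, and let $p_i=\Pr(i\in A)$, so that $\sum p_i\le k$. Form a random set $S$ by including each curve $i$ independently with probability $q_i=\min\{1,p_iN/(8k)\}$. Jensen's inequality and the bound $q\ln(1/q)\le1/e$ give
\[
\Pr(A\cap A'\subseteq S)\ge\exp\Bigl(-\sum_{p_i>0}p_i^2\ln\frac1{q_i}\Bigr)\ge\exp\Bigl(-\frac{8k^2}{eN}\Bigr)\ge2\delta .
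\]
The mean of $|S|$ is at most $N/8$, so $\Pr(|S|\ge N)\le(e/8)^N\le\delta$. We can therefore fix a set $S$ with $|S|\le N-1$ and $\Pr(A\cap A'\subseteq S)\ge\delta$.

For each curve in $S$ take its dyadic subdivision with side in $(R/4,R/2]$. The points of the curve at the ends of the corresponding subintervals will be called gates. At most $2N10^N$ gates of these curves lie in the ball. Assign to the curves of $S$ distinct coordinates other than the last. For each curve choose a face hyperplane orthogonal to its coordinate and within $R/4$ of $z_0$. The intersection of these hyperplanes contains a segment of length $R$, parallel to the last axis and within $R/2$ of $z_0$. Some point $z$ of this segment is at distance at least $R/(8N10^N)>9\Delta\rho$ from all gates.

Consider the two balls of radius $\rho$ with centres $z\pm(2\rho,\ldots,2\rho)$. Suppose that each of them misses fewer than $\delta|{\cal A}|/2$ sets. Then there are grid points $u$ in the first and $v$ in the second with $A(u)\cap A(v)\subseteq S$. So (\ref{dist}) holds for them on a curve from $S$. They lie strictly on opposite sides of its hyperplane, so the arc between their records contains a gate. By (\ref{hold}) and (\ref{dist}), this gate is within $6\Delta\rho$ of $u$, and hence within $9\Delta\rho$ of $z$. This contradiction gives the required ball.

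Starting from $D$, we can repeat this step $\lfloor(m-1)/\log_2\Gamma\rfloor$ times. The family $\cal A$ stays nonempty and initially has at most $(p+1)^k$ members. Thus the number of steps is at most $2k\ln(p+1)/\delta$. It remains to note that $\log_2\Gamma\le CN\log_2\Delta$. \eop

Consequently, if $s\ge(N\ln(p+1))^C$, every scheme on $p$ cubic curves has size at least $c\min\{N,\sqrt{N\ln s}\}$. This matches the upper bound in (\ref{main}).

For arbitrary curves there are no hyperplanes, the boundaries of arcs may be wild, and $p$ is unbounded. The next theorem needs no assumption on any of these.

\stmt{Theorem 3} Let $\Delta\ge N\ge2$, $s\ge50$ and $k\le N/8$. If $G$ has a scheme of size $k$ and distortion $\Delta$, or a cover by $k$ trees with stretch $\Delta$, then
\[
k\ge\sqrt N/4\qquad\mbox{and}\qquad s\le N^{Ck^2/N}.
\]

\vspace{2mm}
The proof uses a notion of dimension for a finite range of scales. Put
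\[
\Lambda=(12\Delta)^3,\qquad\rho_j=\tfrac12\Lambda^{-j},
\]
and let $B(z,\rho)$ be the set of points of $G$ within $\rho$ of $z$. A {\it window} $J=[a,b]$ is given by integers $0\le a<b$, and its length is $|J|=b-a$. A {\it long chain} for $J$ is a sequence of points with steps at most $\rho_b$ and diameter greater than $\rho_a$.

A set $Z\subseteq G$ is {\it $d$-thick on $J$} if every colouring of $Z$ with fewer than $d$ colours has a long chain of one colour. In particular, 1-thick means nonempty. Thickness is inherited by subwindows. If a part of a $d$-thick set can be coloured with $d'<d$ colours without a long chain of one colour, then the rest is $(d-d')$-thick.

The following lemma is a quantitative form of the finite union theorem for asymptotic dimension (see \cite{BD}).

\stmt{Lemma 2} Let $Z=Z_1\cup\ldots\cup Z_q$ be $d$-thick on $J=[a,b]$, where $|J|\ge4q$. Put $l=\lfloor|J|/q\rfloor$ and $J_i=[a_i,b_i]=[a+(i-1)l+1,\,a+il]$. Then $|J_i|\ge|J|/(2q)$, and some $Z_i$ is $d$-thick on $J_i$.

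\prf The bound on the length is clear. Suppose that no $Z_i$ is $d$-thick on $J_i$. We may assume that the $Z_i$ are disjoint. Colour each of them from the same $d-1$ colours, with no long chain for $J_i$ of one colour.

We show by downward induction that a chain of one colour in $Z_i\cup\ldots\cup Z_q$, with steps at most $\rho_b$, has diameter at most $2\rho_{a_i}$. For $i=q$ this holds by the choice of the colouring. For $i<q$, the runs of the chain outside $Z_i$ have diameter at most $2\rho_{a_{i+1}}$. So consecutive visits to $Z_i$ are at most $4\rho_{a_{i+1}}\le\rho_{b_i}$ apart, and all these visits form a set of diameter at most $\rho_{a_i}$. The whole chain has diameter at most $\rho_{a_i}+6\rho_{a_{i+1}}\le2\rho_{a_i}$.

Since $2\rho_{a_1}\le\rho_a$, the case $i=1$ contradicts the thickness of $Z$. \eop

\stmt{Lemma 3} Let $Z$ be $d$-thick on $J=[a,b]$, and let $q\ge1$ be an integer with $|J|\ge8q(N+1)$. Let $F$ be a nondecreasing function with values in $[0,M]$, defined on the subsets of $G$ that contain a ball $B(z,\rho_b)$, $z\in Z$. Then some $Z'\subseteq Z$ is $d$-thick on a subwindow $J'=[a',b']$ with $|J'|\ge|J|/(4q(N+1))$, and the set $V=\bigcup_{z\in Z'}B(z,\rho_{b'})$ satisfies
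\[
F(V)-F(B(z,\rho_{b'}))\le M/q\qquad\mbox{for all }z\in Z'.
\]

\prf Take the windows $J_i$ of Lemma 2. For each $z$, the $q$ differences $F(B(z,\rho_{a_i-1}))-F(B(z,\rho_{b_i}))$ have sum at most $M$. Put $z$ into $Z_i$ if the $i$th difference is at most $M/q$. By Lemma 2, some $Z_i$ is $d$-thick on $J_i$.

Write $\rho=\rho_{a_i}$. For $0\le l\le N$ let $E_l$ be the set of points all of whose coordinates are farther than $\rho/(3(N+1))$ from $\rho(\mathbb Z+l/(N+1))$. Each coordinate excludes at most one $l$, so the sets $E_l$ cover $G$. By Lemma 2, some $Z_i\cap E_l$ is $d$-thick on a subwindow $J'$ of $J_i$ of the required length.

The set $E_l$ consists of pieces of diameter at most $\rho$ whose mutual distances exceed $\rho_{b'}$. These pieces can be coloured independently, so the part $Z'$ of $Z_i$ in one of them is $d$-thick on $J'$. For $z\in Z'$ we have $B(z,\rho_{b_i})\subseteq B(z,\rho_{b'})\subseteq V\subseteq B(z,\rho_{a_i-1})$, and the assertion follows. \eop

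\noindent{\bf Proof of Theorem 3.} We first pass to ultrametrics. Next we find a thick set near which two typical points have only $O(k^2/N)$ pairs of records that could satisfy (\ref{dist}). Then we separate these pairs one at a time, at a total cost of $N^{O(k^2/N)}$ in the length of the window.

\vspace{2mm}
{\it Part 1. Marks and addresses.} We use the one-third trick (see, e.g., \cite{Mei}). Consider the two families of intervals $2^j[l,l+1)$ and $2^j([l,l+1)+(-1)^j/3)$, $j,l\in\mathbb Z$. Within a family, two intervals are nested or disjoint. The endpoints of intervals of length $2^j$ from different families are at least $2^j/3$ apart. Hence every segment of positive length lies in an interval of one of the families that is at most six times longer.

Replace each record, or each occurrence of a grid point in a tree, by two {\it marks}, one for each family. We define a distance $U$ between marks of the same family and the same curve or tree.
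\begin{description}
\item - For a curve, $U=H|I|^{1/N}$, where $I$ is the shortest interval of the family containing both parameters.
\item - For a tree, fix a root. Then $U=2|I|$, where $I$ is the shortest interval of the family containing the distances from the root to all points of the path between the two vertices.
\end{description}
We put $U=0$ between a mark and itself, and $U=\infty$ in all remaining cases. Two intervals of one family with a common point are nested, so $U$ satisfies the ultrametric inequality.

By repeating marks we may assume that each $v\in G$ has exactly $\kappa=2k$ marks $v_1,\ldots,v_\kappa$. For all $u,v\in G$,
\be
\|u-v\|\le\min_{\alpha,\beta}U(u_\alpha,v_\beta)\le12\Delta\|u-v\|. \label{ultra}
\ee

For each $j$, the relation $U\le\rho_j/5$ is an equivalence. In every class fix one mark. If it belongs to the point $o$, give all marks of the class the {\it $j$-address} $\lfloor5o/\rho_j\rfloor\in\mathbb Z^N$. From (\ref{ultra}) we get three facts.
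\begin{description}
\item (A1) Marks with different $j$-addresses have $U>\rho_j/5$.
\item (A2) If marks of $u$ and $v$ have the same $j$-address, then $\|u-v\|\le3\rho_j/5$.
\item (A3) If $\|u-v\|\le\rho_j/5$, the $j$-addresses of their marks differ by at most 3 in each coordinate.
\end{description}
The {\it type} $\theta(v)$ is the sequence of the $0$-addresses of $v_1,\ldots,v_\kappa$. There are at most $11^{\kappa N}$ types.

For a probability distribution on types, the {\it load} of an address is the expected number of its occurrences in a type. The loads have sum $\kappa$. Call the distribution {\it light} if all loads are at most $4\kappa/N$. For two independent types from a light distribution, the expected number of pairs $(\alpha,\beta)$ with equal addresses is the sum of the squared loads. It is therefore at most
\[
\lambda=4\kappa^2/N=16k^2/N\le N/4 .
\]

\vspace{2mm}
{\it Part 2. A thick set with light distributions.} Let $n=\lfloor(m-1)/\log_2\Lambda\rfloor$. Then $\rho_n\ge2^{-m}$. Since $\log_2\Lambda\le14\log_2\Delta$ and $s\ge50$, we have $n\ge s/20>2$. The $N$-dimensional Hex theorem \cite{Gale} states that every colouring of $G$ with $N$ colours has a chain of one colour, with steps $2^{-m}$, joining two opposite faces of $D$. So $G$ is $(N+1)$-thick on $[0,n]$.

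Let $\mu_z$ be the distribution of the type of a uniform point of $B(z,\rho_{n-1})$, and let $Z_0$ be the set of $z\in G$ for which $\mu_z$ is light. Let $\|z-z'\|\le\rho_n$. Then the uniform distributions on the two balls differ in total variation by at most $1/\Lambda$ in each coordinate. Hence each load changes by at most $\kappa N/\Lambda\le\kappa/N^2$.

For $z\notin Z_0$ sort the loads: $p_1\ge p_2\ge\ldots$. We have $p_1>4\kappa/N$ and $p_{\lfloor N/2\rfloor+1}<2\kappa/N$. So $p_i-p_{i+1}>4\kappa/N^2$ for some $i\le N/2$, and we colour $z$ by such an $i$. Along a chain of colour $i$ with steps at most $\rho_n$, the set of the $i$ most loaded addresses cannot change. By (A2), the chain has diameter at most $3\rho_0/5+2\rho_{n-1}\le\rho_0$. Thus $Z_0$ is $(\lceil N/2\rceil+1)$-thick on $[0,n]$, and hence on $[0,n-1]$.

In particular, $Z_0$ contains a point $z$. By (\ref{ultra}) and (A1), any two points of $B(z,\rho_{n-1})$ have marks with the same $0$-address. Therefore $\lambda\ge1$, which is the first assertion of the theorem.

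It remains to show that $n\le N^{C\lambda}$. Suppose that $n>N^{C\lambda}$ with a large $C$. We check in Part 5 that all windows below are then long enough for Lemmas 2 and 3.

\vspace{2mm}
{\it Part 3. One distribution for all points.} Put $\eta=\frac12(\kappa^2+1)^{-2\lambda}$. For $V\subseteq G$ consider the largest entropy $h$ of a light distribution supported on $\theta(V)$. Apply Lemma 3 to this function of $V$, to $Z_0$ and to $[0,n-1]$, with $M=\kappa N\ln11$ and $q=\lceil4M/\eta\rceil$. Call the resulting set and window $Z$ and $J=[a,b]$, and let $\pi$ be the maximizing distribution for the resulting set $V$.

Let $\nu$ be the maximizer for a ball $B(z,\rho_b)$, $z\in Z$. Light distributions form a convex set, so the derivative of $h$ at $\pi$ in the direction of $\nu$ is not positive. This means that $-\sum_\omega\nu(\omega)\ln\pi(\omega)\le h(\pi)$, a case of Csisz\'ar's inequality \cite{Cs}. By Jensen's inequality,
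\[
-\ln\pi(\operatorname{supp}\nu)\le\sum_\omega\nu(\omega)\ln\frac{\nu(\omega)}{\pi(\omega)}\le h(\pi)-h(\nu)\le\eta/4 .
\]
Consequently,
\be
\pi(\theta(B(z,\rho_b)))\ge1-\eta/4\qquad\mbox{for all }z\in Z. \label{pres}
\ee

For two independent types from $\pi$, the set of pairs $(\alpha,\beta)$ with equal addresses has at most $2\lambda$ elements with probability at least $1/2$. There are at most $(\kappa^2+1)^{2\lambda}$ such sets, so one of them, $T_0$, occurs with probability at least $\eta$. Let $W$ be the set of pairs of types that produce exactly $T_0$. For a set $\cal E$ of pairs of types put $\wt({\cal E})=(\pi\times\pi)({\cal E}\cap W)$. From now on $\pi$ and $W$ are fixed.

\vspace{2mm}
{\it Part 4. Separating the remaining pairs of marks.} Put $Q=160N$. A {\it position} consists of sets $X,Y,Z\subseteq G$, a window $J=[a,b]$, a set $T\subseteq T_0$ and a number $w>0$. With the notation $F(V)=\wt(\theta(X\cap V)\times\theta(Y\cap V))$, we require the following.
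\begin{description}
\item (P1) $Z$ is $(|T|+1)$-thick on $J$.
\item (P2) $F(G)\le Qw$, and $F(B(z,\rho_b))\ge w$ for all $z\in Z$.
\item (P3) If $u\in X$, $v\in Y$, $(\theta(u),\theta(v))\in W$ and $(\alpha,\beta)\notin T$, then $U(u_\alpha,v_\beta)>\rho_a/5$.
\end{description}
The {\it density} of the position is
\[
\gamma=\frac{w}{\pi(\theta(X))\,\pi(\theta(Y))}\le1 .
\]
Part 3 gives a position with $X=Y=G$, $T=T_0$ and $w=\wt(W)/2$. Here (P1) holds because $|T_0|\le N/2$, (P2) follows from (\ref{pres}), and (P3) follows from (A1). Its density is at least $\eta/2$.

There is no position with $T=\emptyset$. Indeed, (P1)--(P3) would give $u,v$ with $\|u-v\|\le2\rho_b$ and $U(u_\alpha,v_\beta)>\rho_a/5>24\Delta\rho_b$ for all $\alpha,\beta$, contrary to (\ref{ultra}).

We now describe a move from a position with $T\ne\emptyset$. Apply Lemma 3 to $F$ with $M=Qw$ and $q=40Q^2$, and again call the new set and window $Z$ and $[a,b]$. Among the rectangles $E\times E'\subseteq\theta(X\cap V)\times\theta(Y\cap V)$ of weight at least $w/Q$, choose one maximizing
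\be
\wt(E\times E')\big/\bigl(\pi(E)\pi(E')\bigr)^{3/4}. \label{max}
\ee
Let $w'$ be its weight, so that $w/Q\le w'\le Qw$, and let $\gamma'=w'/(\pi(E)\pi(E'))$. The whole rectangle is a candidate and has weight at least $w$. Comparing the fourth powers of (\ref{max}), we obtain
\be
w'\gamma'^{\,3}\ge w\gamma^3. \label{dens}
\ee
Keep in $X$ only the points with types in $E$, and in $Y$ only those with types in $E'$. By Lemma 3, the pairs of $E\times E'$ not represented in $B(z,\rho_b)$ have weight at most $w/(40Q)\le w'/40$. So now
\be
F(G)=w',\qquad F(B(z,\rho_b))\ge\tfrac{39}{40}w'\quad\mbox{for all }z\in Z. \label{most}
\ee

{\it First case: $w'<4w/Q$.} Replace $w$ by $w'/2$. By (\ref{most}) we obtain a position with the same $T$. By (\ref{dens}), the cube of the density has grown by a factor at least $Q/32=5N$.

{\it Second case: $w'\ge4w/Q$.} Fix $(\alpha,\beta)\in T$. The {\it label} of a point $u\in X$ is the $a$-address of $u_\alpha$, and the label of a point $v\in Y$ is the $a$-address of $v_\beta$. (A point of $X\cap Y$ has one label in each role.) Say that a pair of types is {\it split at $z$} if $B(z,2\rho_b)$ contains points $u\in X$, $v\in Y$ of these types with different labels. Let $Z_1$ be the set of $z\in Z$ at which the split pairs have weight at least $w'/40$. We claim that $Z_1$ is $|T|$-thick on $[a,b]$.

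Let $z\in Z\setminus Z_1$. For an address $\ell$, let $E_\ell$ be the set of types that occur in $X\cap B(z,\rho_b)$ and all of whose points in $X\cap B(z,2\rho_b)$ have label $\ell$. Define $E'_\ell$ from $Y$ in the same way. The sets $E_\ell$ are disjoint, and so are the sets $E'_\ell$. A pair that is represented in $B(z,\rho_b)$ and is not split lies in some $E_\ell\times E'_\ell$. By (\ref{most}), these rectangles have total weight at least $0.95w'$.

One of them has weight greater than $w'/2$. Otherwise we could divide the addresses into two groups with total weights $t_1w'$ and $t_2w'$, where $1/4\le t_1\le1/2$ and $t_1+t_2\ge0.95$. For the $i$th group let $\xi_i\pi(E)$ and $\xi_i'\pi(E')$ be the measures of the unions of its sets $E_\ell$ and $E'_\ell$. The product of these unions has weight at least $t_iw'\ge w/Q$, so it is a candidate in (\ref{max}). Hence $t_i\le(\xi_i\xi_i')^{3/4}$. The Cauchy--Schwarz inequality now gives
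\[
1\ge\sqrt{\xi_1\xi_1'}+\sqrt{\xi_2\xi_2'}\ge t_1^{2/3}+t_2^{2/3}\ge\tfrac54t_1+t_2\ge0.95+\tfrac1{16},
\]
which is false.

Let $\ell(z)$ be the address of this heavy rectangle. Suppose that $z,z'\in Z\setminus Z_1$ and $\|z-z'\|\le\rho_b$. Their heavy rectangles have a common pair. The first type of this pair has a point in $X\cap B(z',\rho_b)\subseteq B(z,2\rho_b)$, whose label equals both $\ell(z')$ and $\ell(z)$. So $\ell(z)$ is constant along chains in $Z\setminus Z_1$ with steps at most $\rho_b$. By (A2), such chains have diameter at most $3\rho_a/5+2\rho_b\le\rho_a$. Thus one colour suffices for $Z\setminus Z_1$, and the claim follows.

By (A3), the two labels witnessing a split pair differ modulo 4 in some coordinate. For $1\le i\le N$ and a residue $\tau$ modulo 4, let $X_{i,\tau}$ be the set of points of $X$ whose label has $i$th coordinate congruent to $\tau$. Let $Y_{i,\tau}$ be the set of points of $Y$ whose label has $i$th coordinate not congruent to $\tau$. For every $z\in Z_1$, one of these $4N$ choices satisfies
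\[
\wt\bigl(\theta(X_{i,\tau}\cap B(z,2\rho_b))\times\theta(Y_{i,\tau}\cap B(z,2\rho_b))\bigr)\ge\frac{w'}{160N}=\frac{w'}{Q}.
\]
Divide $Z_1$ according to this choice and apply Lemma 2 on $[a,b-1]$. We get a $|T|$-thick set with a common choice $(i,\tau)$, on a subwindow whose smaller radius is at least $2\rho_b$.

This set and window, together with $X_{i,\tau}$, $Y_{i,\tau}$, $T\setminus\{(\alpha,\beta)\}$ and $w'/Q$, form a position. Indeed, (P1) and (P2) have just been checked, and (P3) for $(\alpha,\beta)$ follows from (A1). The new density is at least $\gamma'/Q$. By (\ref{dens}) and $w'\le Qw$, its cube is at least $\gamma^3/Q^4$.

\vspace{2mm}
{\it Part 5. Counting the moves.} The second case occurs at most $|T_0|\le2\lambda$ times. If the first case occurs $f$ times, then
\[
(\eta/2)^3\,Q^{-8\lambda}\,(5N)^f\le1,
\]
since the density never exceeds 1. As $\lambda\ge1$ and $\kappa\le N$, this gives $f=O(\lambda)$. So a sequence of moves has length $O(\lambda)$.

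Part 3 divides the length of the window by $N^{O(\lambda)}$. Each move needs a window of length $N^{O(1)}$ and divides the length by $N^{O(1)}$. All implied constants are absolute. Hence, if $n>N^{C\lambda}$ with $C$ large, a further move is possible whenever $T\ne\emptyset$. We then arrive at a position with $T=\emptyset$, which does not exist. Thus $s\le20n\le20N^{C\lambda}$, and the theorem follows. \eop

\stmt{Corollary 2} Let $\Delta\ge(12000N)^2$ and $s\ge50$. Then (\ref{main}) holds for $K(N,m,\Delta)$ and for the least number of trees in a cover of $G$ with stretch $\Delta$.

\prf The lower bound is Theorem 3. For the upper bound take $t=\lfloor\log_2(\Delta/(6000N))\rfloor\ge\frac12\log_2\Delta$ in Theorem 1 and Corollary 1. \eop

\stmt{Corollary 3} Let $k\ge C\sqrt N$, and write the least stretch of a cover of $G$ by $k$ trees as $(2^m)^{\chi}$. For all sufficiently large $m$ we have $\chi\le e^{-ck^2/N}$. If in addition $k\le N/8$, then $\chi\ge N^{-Ck^2/N}$.

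\prf Let $\sigma=\lfloor e^{k^2/(10^6N)}\rfloor$, which is at least 4 when $C$ is large. Corollary 1 with $t=\lceil m/(\sigma-2)\rceil$ gives at most $k$ trees and $\chi\le1/(\sigma-2)+o(1)$ as $m\to\infty$. For the lower bound apply Theorem 3 with $\Delta$ equal to the larger of the stretch and $N$. It gives $\log_2\Delta\ge mN^{-Ck^2/N}$, so for large $m$ this $\Delta$ is the stretch itself. \eop

In particular, the exponent in the polynomial lower bound of \cite{E2} for $N-1$ trees is necessarily exponentially small in $N$.

\section{A brief conclusion}

We have studied how many images of a trial must be kept for the Peano reduction to preserve all local information at accuracy $\epsilon$, with distortion polynomial in $N$. The answer is $\min\{N,\sqrt{N\log\log(1/\epsilon)}\}$, up to a factor $O(\sqrt{\log N})$ for arbitrary curves and trees, and up to a constant factor for cubic curves on fine grids. In a parallel method with one curve for each processor, this is the number of processors that must receive each trial.

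We do not know whether the factor $\sqrt{\log N}$ can be removed in general. The results concern the information that is stored and exchanged, and they do not bound the number of trials. They are also asymptotic in $N$: with the constants used here, the scheme of Section 2 improves on $N+1$ records only in very high dimension.

\end{document}
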